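# ON-LINE LEARNING OF LINEAR FUNCTIONS WITH ABSOLUTE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to within a universal constant factor, the worst case sum of absolute errors for the on-line learning of a drifting linear function, for every norm on the coefficient vectors and every compact set of instances. If the coefficient vector travels a total distance $P$ and the noise totals $N$, the optimal loss is $\Theta(\tau P+N)$, where $\tau^2$ is a first Dirichlet eigenvalue of the dual unit ball. Our algorithm is told neither $P$ nor $N$. For the 1-norm and instances of bounded Euclidean length, its loss bound depends neither on the number $n$ of variables nor on the number of trials. This closes a gap left by Bernstein in 1992. When the coefficient vector is fixed, the algorithm remains optimal to within a constant factor for all symmetric problems, and to within $O(\log^{3/2}n)$ for all problems.

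**Key words.** On-line learning; linear functions; absolute loss; tracking; worst-case loss bounds; Dirichlet eigenvalues.

**Subject classifications.** 68T05, 68Q32, 52A23.

## 1. Introduction

Every day a utility buys the next day's electricity on the basis of $n$ measurements, and it pays a fixed penalty for each unit by which it misses the demand. The demand is close to a linear function of the measurements, but the coefficients are unknown and they change as the town changes. How much must the utility lose over the years? We show that the answer is governed by the lowest frequency of a membrane whose shape depends on how the changes are measured.

Formally, we fix a norm $\|\cdot\|$ on $\mathbf R^n$ and a compact set $X\subseteq\mathbf R^n$. In trial $t$ the learner sees an *instance* $x_t\in X$, predicts $\lambda_t$, and receives a *response* $\rho_t$. Its loss is $\sum_t|\lambda_t-\rho_t|$. It is compared with a sequence of coefficient vectors $\mu_1,\mu_2,\dots$, whose *length* and *noise* are

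$$P=\sum_t\|\mu_t-\mu_{t-1}\|\quad(\mu_0=0),\qquad N=\sum_t|\mu_t\cdot x_t-\rho_t|.$$

For a fixed coefficient vector, $P$ is its norm.

Littlestone *et al.* (1995) solved this problem to within a constant factor for squared errors, a fixed vector of bounded 1-norm, and instances in a cube. They asked for optimal algorithms for the absolute loss, where Bernstein (1992) had obtained noise-free upper and lower bounds of order $\sqrt{n\log n}$ and $\sqrt n$. They also asked how to do without a known bound on the coefficients, how to track changing coefficients, and whether lower bounds survive when the learner knows more about the coming examples. For the absolute loss, we answer these questions together and for all norms.

Let $\Omega$ be the open unit ball of the dual norm. A distribution on $X$ with second moment matrix $\Sigma$ defines the operator $-\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$ on $\Omega$. Let $\tau^2$ be the supremum, over such distributions, of its first Dirichlet eigenvalue. Our main result (Theorems 4.1 and 5.2) is that the best possible worst case loss satisfies

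$$\frac{\tau P}{C}+N\ \le\ \mathrm{opt}(P,N)\ \le\ 20\,\tau P+4N,$$

where $C$ is a universal constant. One algorithm attains the upper bound for all $P$ and $N$, over any number of trials. The lower bound holds even for randomized algorithms that are given $P$, $N$ and all the instances in advance.

One case is particularly simple. For the 1-norm and instances of Euclidean length at most $M$, the loss is at most

$$8\pi MP+4N,$$

whatever the number of variables, and a bound of this order can be achieved in polynomial time. Taking $M=\sqrt n$ removes the logarithm from Bernstein's bound. For squared errors, Littlestone *et al.* found that the choice between their algorithm and the Widrow-Hoff rule depends on the norms involved. For absolute errors, this single bound is optimal to within a constant factor for every problem that is invariant under permutations and sign changes of the variables, even if the coefficient vector is fixed. No deterministic algorithm that predicts with a weight vector can match it.

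For a fixed coefficient vector and an arbitrary problem, our results are less exact. Let $\Gamma$ be the largest value of $k\gamma$ such that, on some $k$ instances, vectors of norm at most one produce all the responses $\pm\gamma$. This is an obvious lower bound on the loss. We prove that $\tau=O(\Gamma\log^{3/2}n)$, and we construct problems in which a fixed vector without noise forces a loss of $\Omega(\Gamma\log^{3/2}n)$.

Tracking bounds for particular norms were given by Herbster & Warmuth (2001) and Zinkevich (2003), and regret for general norms was studied by Srebro *et al.* (2011). Regret bounds for the absolute loss grow with the number of trials; we avoid this by allowing a constant factor on $N$. Attias *et al.* (2023) characterize the noise-free loss of any class as an extremum over game trees, which remains to be evaluated. Doron-Arad *et al.* (2026) bound it by an entropy integral, which is of order $n$ for Bernstein's problem. Closest to our bound for the 1-norm is the work of Bullins *et al.* (2026), who find the sequential fat-shattering dimension for pairs of $p$-norm balls up to logarithmic factors. Section 3.3 removes those factors for the 1-norm with Euclidean instances.

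The usual measures of progress improve by the square of the error, which is too little when errors are small. Our algorithm fits the past examples with a randomly perturbed objective, as in Kalai & Vempala (2005), and predicts the *median* of the resulting predictions. If the median is too high by $\Delta$, then half of the perturbed fits are too high by at least $\Delta$. We turn this into progress proportional to $\Delta$. All that is needed is that a shift by an instance changes the distribution of the perturbation by little.

Our measure of progress is an averaged conjugate of a work function, as in Sellke's (2020) analysis of convex body chasing, where a mean is used in place of our median (see also Argue *et al.* 2021). Nearly shift-invariant densities, including the cosine-squared density used below, were applied to discrepancy by Smirnov & Vershynin (2026), and by Guo *et al.* (2026) in their proof of the Komlós conjecture.

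For the lower bound, we show that if short sequences of coefficient vectors cannot produce all sign patterns, then Brownian motion has a good chance of staying in a multiple of $\Omega$. This combines theorems of Rudelson & Vershynin (2006) and Artstein *et al.* (2004) with the method of Kuelbs & Li (1993) and Li & Linde (1999). Related passages between entropy or volume and Gaussian measure appear in Blei *et al.* (2007) and Dadush *et al.* (2018).

## 2. Preliminaries

We write $\log$ and $\ln$ for logarithms to the bases 2 and $e$. The letter $C$ denotes universal constants, which may change from line to line. Let $K$ be the unit ball of $\|\cdot\|$, let $\|z\|_*=\max_{v\in K}z\cdot v$, and let $\Omega=\{z:\|z\|_*<1\}$. The Euclidean unit ball is $B_2$. We assume that $X$ contains a nonzero vector.

For a finite sequence $S=\langle(x_t,\rho_t)\rangle_{t\le m}$ of examples in $X\times\mathbf R$, let $L_A(S)$ be the absolute loss of algorithm $A$. A *path* $\mu=(\mu_1,\dots,\mu_m)$ has length $P(\mu)$ and noise $N(\mu)$ as defined above. Let $\mathrm{opt}(P,N)$ be the infimum, over deterministic $A$, of the supremum of $L_A(S)$ over all $S$ that admit a path with $P(\mu)\le P$ and $N(\mu)\le N$. Define $\mathrm{opt}_0(P,N)$ in the same way with constant paths. Scaling the responses, and adding a last trial with noise $\pm N$, shows that

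$$\mathrm{opt}_0(P,N)\ge P\,\mathrm{opt}_0(1,0)+N.\tag{2.1}$$

For a compactly supported Lipschitz function $u$ with $\int u^2=1$, put $Q_u=\int\nabla u\,\nabla u^T$. For positive semidefinite $\Sigma$, let $\mathrm{eig}(\Sigma)$ be the infimum of $\mathrm{tr}(Q_u\Sigma)$ over those $u$ that vanish outside $\Omega$. Let $\mathcal C(X)$ be the convex hull of $\{xx^T:x\in X\}$, and set

$$\tau=\sup_{\Sigma\in\mathcal C(X)}\sqrt{\mathrm{eig}(\Sigma)}.$$

This number is finite, and it is positive by the one-dimensional Poincaré inequality.

Finally, let $\gamma_k$ be the supremum of those $\gamma\ge0$ for which there are $x_1,\dots,x_k\in X$ with

$$[-\gamma,\gamma]^k\subseteq\{(v\cdot x_1,\dots,v\cdot x_k):v\in K\}.$$

The sequence $\gamma_k$ is nonincreasing and vanishes for $k>n$.

LEMMA 2.1. *If $Z$ has density $u^2$, then the total variation distance between $Z$ and $Z+x$ is at most $(x^TQ_ux)^{1/2}$.*

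PROOF. Put $u_x(z)=u(z-x)$. By the Cauchy-Schwarz inequality, $\frac12\int|u^2-u_x^2|\le\|u-u_x\|_{L_2}$. Integrating along the segment from $z-x$ to $z$ bounds this by $\|x\cdot\nabla u\|_{L_2}$. □

LEMMA 2.2. *Fix a deterministic algorithm, its past examples, and the next $k$ instances. If its loss in these $k$ trials is at most $L$ for every response vector in a compact set $Y\subseteq\mathbf R^k$, then $L\ge\frac{k}{2e}\mathrm{vol}(Y)^{1/k}$.*

PROOF. We show by induction that $\mathrm{vol}(Y)\le(2L)^k/k!$. If the first prediction is $\lambda$ and the first response is $\rho$, then the remaining loss is at most $L-|\lambda-\rho|$. Apply the induction hypothesis to this slice of $Y$ and integrate over $\rho$. The lemma follows from $k!\ge(k/e)^k$. □

We use two substantial results from the literature. For a class $\mathcal F$ of real functions, a finite set is *$\varepsilon$-shattered* if there is a function $h$ such that, however the set is split in two, some $f\in\mathcal F$ has $f\le h$ on the first part and $f\ge h+\varepsilon$ on the second. Let $\mathrm{fat}(\mathcal F,\varepsilon)$ be the largest size of such a set.

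LEMMA 2.3. (RUDELSON & VERSHYNIN 2006, THEOREM 1.3) *Suppose that $\mathrm{fat}(\mathcal F,8\varepsilon)\le\frac12\mathrm{fat}(\mathcal F,\varepsilon)<\infty$ for all $\varepsilon>0$. Then for every finitely supported distribution $p$ and every $\varepsilon>0$, the class $\mathcal F$ is covered by $\exp(C\,\mathrm{fat}(\mathcal F,\varepsilon))$ balls of radius $C\varepsilon$ in $L_2(p)$.*

LEMMA 2.4. (ARTSTEIN *et al.* 2004) *If a symmetric convex body $W$ is covered by $e^s$ translates of $\varepsilon B_2$, then $B_2$ is covered by $e^{Cs}$ translates of $C\varepsilon W^\circ$, where $W^\circ$ is the polar of $W$.*

The next lemma consists of Anderson's inequality and a consequence of Gaussian isoperimetry (see Lifshits 2012).

LEMMA 2.5. *Let $\nu$ be the standard Gaussian measure. No translate of a symmetric convex set has greater measure than the set itself. If $\nu(U)\ge e^{-s}$ and $y\ge0$, then*

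$$\nu\big(U+(\sqrt{2s}+y)B_2\big)\ge1-\tfrac12e^{-y^2/2}.$$

LEMMA 2.6. *Let $\beta$ be a Brownian motion from $0$ with covariance $\Sigma$, and let $r,\kappa>0$. If*

$$\Pr\Big(\sup_{t\le T}\|\beta(t)\|_*\le r\Big)\ge e^{-\kappa T}$$

*for arbitrarily large $T$, then $\mathrm{eig}(\Sigma)\le8(\kappa+1)r^2$.*

PROOF. For nonsingular $\Sigma$, it is classical (Port & Stone 1978) that the probability of staying in $r\Omega$ until time $T$ is $\exp(-T\,\mathrm{eig}(\Sigma)/(2r^2)+o(T))$. Let $\beta'$ be an independent Brownian motion with covariance $\delta I$, where $\delta>0$ and $\mathrm{eig}(\delta I)<2r^2$. For large $T$ it stays in $r\Omega$ with probability at least $e^{-T}$. So $\beta+\beta'$ stays in $2r\Omega$ with probability at least $e^{-(\kappa+1)T}$ for arbitrarily large $T$. Hence $\mathrm{eig}(\Sigma)\le\mathrm{eig}(\Sigma+\delta I)\le8(\kappa+1)r^2$. □

## 3. The basic learning algorithm

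Call a random vector $Z$ with a density an *$R$-mask* if $\mathbf EZ=0$, if $\|Z\|_*<R$ almost surely, and if the total variation distance between $Z$ and $Z+x$ is at most $1/4$ for every $x\in X$. The same bound then holds for $Z$ and $Z-x$.

Given an $R$-mask, the algorithm $A_Z$ works as follows. In trial $t$, for $z\in R\Omega$ and a path $v=(v_1,\dots,v_t)$ with $v_0=0$, put

$$\Psi_t(z,v)=z\cdot v_t-R\sum_{s\le t}\|v_s-v_{s-1}\|-\sum_{s<t}|v_s\cdot x_s-\rho_s|,\qquad\Phi_t(z)=\max_v\Psi_t(z,v).$$

The maximum is attained because $\Psi_t(z,v)\le-(R-\|z\|_*)P(v)$. The function $\Phi_t$ is bounded and convex on $R\Omega$, and the last vector of any maximizing path is a subgradient. For almost every $z$ that vector is therefore $\nabla\Phi_t(z)$. The algorithm predicts

$$\lambda_t=\text{a median of }\ x_t\cdot\nabla\Phi_t(Z).$$

This is a deterministic rule, since it uses only the distribution of $Z$. The following lemma shows that its progress is linear in its error.

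LEMMA 3.1. *For every trial $t$,*

$$\mathbf E\Phi_t(Z)-\mathbf E\Phi_{t+1}(Z)\ge\tfrac14|\lambda_t-\rho_t|.$$

PROOF. Let $z\in R\Omega$. Since $z\cdot(v_{t+1}-v_t)\le R\|v_{t+1}-v_t\|$, we may take $v_{t+1}=v_t$ in the maximum that defines $\Phi_{t+1}(z)$. Thus

$$\Phi_{t+1}(z)=\max_v\big(\Psi_t(z,v)-|v_t\cdot x_t-\rho_t|\big)\le\Phi_t(z).\tag{3.1}$$

Suppose that $\lambda_t\ge\rho_t$. Let $U$ be the set of points of $R\Omega$ at which $\nabla\Phi_t$ exists and $x_t\cdot\nabla\Phi_t\ge\lambda_t$. Then $\Pr(Z\in U)\ge1/2$, and so $\Pr(Z-x_t\in U)\ge1/4$.

Take $z\in R\Omega$ with $z-x_t\in U$, and let $v^*$ maximize $\Psi_t(z-x_t,\cdot)$. Dropping the absolute value in (3.1) gives

$$\begin{aligned}\Phi_{t+1}(z)&\le\max_v\Psi_t(z-x_t,v)+\rho_t\\&=\Psi_t(z,v^*)-(v_t^*\cdot x_t-\rho_t)\\&\le\Phi_t(z)-(\lambda_t-\rho_t).\end{aligned}$$

So $\Phi_t(Z)-\Phi_{t+1}(Z)$ is nonnegative, and it is at least $\lambda_t-\rho_t$ with probability at least $1/4$. If $\lambda_t<\rho_t$, change the signs of $x_t$, $\lambda_t$ and $\rho_t$. □

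THEOREM 3.2. *If $Z$ is an $R$-mask, then for every sequence $S$ of examples and every path $\mu$,*

$$L_{A_Z}(S)\le4R\,P(\mu)+4N(\mu).$$

PROOF. We have $\Phi_1=0$. By (3.1), $\Phi_{m+1}(Z)\ge Z\cdot\mu_m-RP(\mu)-N(\mu)$. Sum Lemma 3.1 over the trials and use $\mathbf EZ=0$. □

THEOREM 3.3. *Let the norm be $\|\cdot\|_1$, and let $X\subseteq MB_2$. There is an algorithm $A$, depending only on $n$ and $M$, such that for every $S$ and every path $\mu$,*

$$L_A(S)\le8\pi M\,P(\mu)+4N(\mu).$$

PROOF. Put $R=2\pi M$. Let $Z$ have density $u^2$, where

$$u(z)=\prod_{i=1}^nR^{-1/2}\cos\frac{\pi z_i}{2R}$$

on $(-R,R)^n$ and $u=0$ elsewhere. Direct integration gives $Q_u=(\pi/2R)^2I$. By Lemma 2.1, $Z$ is an $R$-mask. □

**3.1. Computing the predictions.** In Theorem 3.3, maximizing $\Psi_t$ is a linear program, and the median can be estimated by sampling. Keep the same $Z$, use $2R$ in place of $R$ in $\Psi_t$, and predict the median of an odd number, at least $64\ln(t+1)$, of independent samples. By Hoeffding's inequality, except with probability $2/(t+1)^2$, the distribution of $x_t\cdot\nabla\Phi_t(Z)$ has mass at least $3/8$ on each closed side of the prediction. In that case Lemma 3.1 holds with $1/8$ in place of $1/4$.

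In every case, comparing a maximizing path with $\mu$ gives $R\|v_t\|_1\le3RP(\mu)+N(\mu)$, so that no single trial costs more than $O(MP(\mu)+N(\mu))$. The failure probabilities are summable. The expected loss on any sequence is therefore $O(MP(\mu)+N(\mu))$, with $O(\log(t+1))$ linear programs in trial $t$.

**3.2. Noise tolerance.** If $1/4$ is replaced by $\delta<1/2$ in the definition of a mask, both constants 4 in Theorem 3.2 become $2/(1-2\delta)$. In Theorem 3.3 one takes $R=\pi M/(2\delta)$. So the constant on the noise can be brought arbitrarily close to 2.

**3.3. Shattered trees.** Suppose that each response is a closed interval, and that errors are measured by the distance to it. The proof of Lemma 3.1 still applies, with $\rho_t$ the point of the interval nearest to $\lambda_t$. Given a tree that is sequentially shattered with gap $\varepsilon$, an adversary answering with half-lines forces a loss of $\varepsilon/2$ at every level. Hence the unit ball of the 1-norm has sequential fat-shattering dimension at most $16\pi/\varepsilon$ on $B_2$.

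## 4. More general learning problems

The function used in Theorem 3.3 is the first eigenfunction of a cube. For other problems we mix the squares of several functions, so that one density serves all the instances. A similar separation argument is used by Guo *et al.* (2026).

THEOREM 4.1. *For every norm and every $X$, there is an algorithm $A$ such that for every $S$ and every path $\mu$,*

$$L_A(S)\le20\,\tau P(\mu)+4N(\mu).$$

PROOF. Let $\mathcal Q$ be the convex hull of the matrices $Q_u$ for which $u$ vanishes outside $\Omega$. The set $\mathcal C(X)$ is compact and convex. By the minimax theorem,

$$\inf_{Q\in\mathcal Q}\max_{x\in X}x^TQx=\sup_{\Sigma\in\mathcal C(X)}\inf_{Q\in\mathcal Q}\mathrm{tr}(Q\Sigma)=\tau^2.$$

Choose a finite convex combination $Q=\sum_i\alpha_iQ_{u_i}$ with $x^TQx\le(5\tau/4)^2$ on $X$. Since $Q_u$ is unchanged when $u(z)$ is replaced by $u(-z)$, we may assume that the density $\sum_i\alpha_iu_i^2$ is even. Let $Z'$ have this density, and put $Z=5\tau Z'$.

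By Lemma 2.1, for $x\in X$ the total variation distance between $Z$ and $Z+x$ is at most

$$\frac1{5\tau}\sum_i\alpha_i(x^TQ_{u_i}x)^{1/2}\le\frac{(x^TQx)^{1/2}}{5\tau}\le\frac14.$$

So $Z$ is a $5\tau$-mask, and Theorem 3.2 applies. □

For example, take the Euclidean norm and $X=B_2$. As $\mathrm{eig}$ is concave, monotone and rotation invariant, the supremum is attained at $\Sigma=I/n$. Thus $\tau\sqrt n$ is the first positive zero of the Bessel function of order $n/2-1$, and $\tau\sim\sqrt n/2$.

## 5. Lower bounds

We first show that if a problem has small values of $\gamma_k$, then Gaussian vectors built from its instances are often small in the dual norm. It is essential that the constants do not depend on the dimension.

LEMMA 5.1. *Let $b_j$, $j\in\mathbf Z$, be positive numbers with $2^{-1/4}\le b_{j+1}/b_j\le2^{1/4}$ for all $j$, and $2^j\gamma_{2^j}\le b_j$ for $j\ge0$. Let $G$ be a centered Gaussian vector with covariance $\Sigma\in\mathcal C(X)$. Then for all $j\in\mathbf Z$,*

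$$\Pr\big(\|G\|_*\le C2^{-j/2}b_j\big)\ge\exp(-C2^j).$$

PROOF. Put $\varepsilon_j=2^{-j}b_j$, and let $\mathcal F$ be the class of functions $x\mapsto v\cdot x$ on $X$, for $v\in K$.

If $\mathcal F$ $\varepsilon$-shatters $k$ points, then $\gamma_k\ge\varepsilon/2$. Indeed, the set of value vectors on these points has width at least $\varepsilon\|w\|_1$ under every linear form $w$. Being compact, convex and symmetric, it contains $[-\varepsilon/2,\varepsilon/2]^k$.

To meet the hypothesis of Lemma 2.3, we enlarge the class. For each $j\ge0$, add $2^j$ new points to the domain, and extend every member of $\mathcal F$ to them in all ways with values in $[-\varepsilon_j,\varepsilon_j]$. Call the result $\mathcal F'$. Let $i(\varepsilon)$ be the least $i\ge0$ with $2\varepsilon_i<\varepsilon$. Exactly $2^{i(\varepsilon)}-1$ of the new points can be $\varepsilon$-shattered. At most as many old ones can be, since $\gamma_{2^i}\le\varepsilon_i$. Hence

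$$2^{i(\varepsilon)}-1\le\mathrm{fat}(\mathcal F',\varepsilon)\le2\,(2^{i(\varepsilon)}-1).$$

Since $\varepsilon_{i-2}<8\varepsilon_i$, we have $i(8\varepsilon)\le\max(i(\varepsilon)-2,0)$, and Lemma 2.3 applies to $\mathcal F'$.

Write $\Sigma$ as the second moment matrix of a finitely supported distribution $p$ on $X$. We may assume $\Sigma\ne0$, and we work in the range of $\Sigma$, where $W=\Sigma^{1/2}K$ is a symmetric convex body. Euclidean distances in $W$ are the $L_2(p)$ distances in $\mathcal F$. By Lemma 2.3 with $\varepsilon=2\varepsilon_j$, and Lemma 2.4, there is a universal $C_1$ such that for all $j\ge0$,

$$B_2\text{ is covered by }\exp(C_12^j)\text{ translates of }C_1\varepsilon_jW^\circ.\tag{5.1}$$

Note that $\Pr(\|G\|_*\le r)=\nu(rW^\circ)$.

Put $\kappa=C_1+1$, and for $j\ge0$ let

$$r_j=2C_1\sqrt\kappa\sum_{i\ge j}2^{i/2}\varepsilon_i\le C2^{-j/2}b_j.$$

We prove $\nu(r_jW^\circ)\ge\exp(-\kappa2^j)$ by downward induction on $j$. It holds for all sufficiently large $j$, because $r_j$ decreases at most exponentially and $\nu(rW^\circ)$ is only polynomially small in $r$.

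Suppose it holds for $j+1$. By Lemma 2.5, the set $r_{j+1}W^\circ+2\sqrt{\kappa2^j}B_2$ has measure at least $1/2$. By (5.1), it is covered by $\exp(C_12^j)$ translates of $r_jW^\circ$. Using Lemma 2.5 again,

$$\nu(r_jW^\circ)\ge\tfrac12\exp(-C_12^j)\ge\exp(-\kappa2^j).$$

This settles $j\ge0$. Now let $j<0$. Since $W\subseteq\gamma_1B_2$, we have $B_2\subseteq b_0W^\circ$. Apply Lemma 2.5 to $r_0W^\circ$ with $y=\sqrt{2|j|}$. With probability at least $1-\frac12e^{-|j|}\ge\exp(-2^j)$,

$$\|G\|_*\le r_0+b_0\big(\sqrt{2\kappa}+\sqrt{2|j|}\big)\le C2^{|j|/4}b_0\le C2^{-j/2}b_j.\qquad\square$$

We now apply the lemma to a larger problem, whose coefficient vectors are entire paths.

THEOREM 5.2. *For every norm, every $X$, and all $P,N\ge0$,*

$$\mathrm{opt}(P,N)\ge\tau P/C+N.$$

*The same bound holds for the expected loss of randomized algorithms that are given all the instances in advance.*

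PROOF. Let $\Gamma^*$ be the supremum of $m\gamma$ over all $m$, $\gamma$ and $x_1,\dots,x_m\in X$ with the following property: for every $\sigma\in\{\pm1\}^m$, some path of length at most 1 has $\mu_t\cdot x_t=\gamma\sigma_t$ for all $t$.

An adversary can announce such instances and respond with $P\gamma\sigma_t$, using independent random signs. It can then repeat $x_m$ and respond with $\rho_m\pm N$, using one more random sign. Every algorithm has expected loss at least $Pm\gamma+N$. In particular, $\Gamma^*$ is finite by Theorem 4.1. It remains to show that $\tau\le C\Gamma^*$.

Fix a power of two $q$. Give $(\mathbf R^n)^q$ the norm $\sum_{s\le q}\|d_s\|$, whose dual norm is $\max_s\|z_s\|_*$. Take as instances the vectors

$$\xi(t,x)=(\underbrace{x,\dots,x}_{t},0,\dots,0),\qquad1\le t\le q,\quad x\in X.$$

If $\mu_t=d_1+\dots+d_t$, then $d\cdot\xi(t,x)=\mu_t\cdot x$, and the norm of $d$ is the length of $\mu$. Any $k$ of these instances can be sorted by $t$, and deleting or repeating vectors does not lengthen a path. So the new problem has $k\gamma_k\le\Gamma^*$ for all $k$. Lemma 5.1 applies to it with $b_j=\Gamma^*$.

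Let $\Sigma\in\mathcal C(X)$ be the second moment matrix of a finitely supported distribution $p$, and let $\beta$ be a Brownian motion with covariance $\Sigma$. Draw $t$ uniformly and draw $x$ independently from $p$. The second moment matrix of $\xi(t,x)$ has $(s,s')$ block

$$\frac{q+1-\max(s,s')}{q}\,\Sigma.$$

This is the covariance of $\big(\beta(1),\beta(\frac{q-1}q),\dots,\beta(\frac1q)\big)$. Hence, for every $T=2^j$, Lemma 5.1 gives

$$\Pr\Big(\max_{s\le q}\|\beta(s/q)\|_*\le C\Gamma^*T^{-1/2}\Big)\ge e^{-CT}.$$

As $q\to\infty$, these events decrease to the corresponding event for the supremum over $[0,1]$. By Brownian scaling,

$$\Pr\Big(\sup_{t\le T}\|\beta(t)\|_*\le C\Gamma^*\Big)\ge e^{-CT}.$$

Lemma 2.6 now gives $\sqrt{\mathrm{eig}(\Sigma)}\le C\Gamma^*$. Since $\Sigma$ was arbitrary, $\tau\le C\Gamma^*$. □

The prediction of $A_Z$ is in general not a linear function of the current instance. The next theorem shows that this is unavoidable. It applies to the Widrow-Hoff rule, to least squares, and to multiplicative updates.

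THEOREM 5.3. *Let $A$ be a deterministic algorithm that predicts $w_t\cdot x_t$, where $w_t$ depends only on the earlier examples. There is a sequence $S$ with instances in $B_2$, consistent with a fixed vector of 1-norm one, such that $L_A(S)\ge(\ln n-1)/2$.*

PROOF. The adversary keeps a set $U$ of $k$ coordinates, initially all $n$. If $w_{t,i}\ge1/(2k)$ for some $i\in U$, it presents the unit vector $e_i$, responds with 0, and removes $i$ from $U$. Otherwise it presents $k^{-1/2}\sum_{i\in U}e_i$ and responds with $k^{-1/2}$, which causes a loss of at least $1/(2\sqrt n)$.

The examples are always consistent with $e_i$ for every $i$ that remains in $U$. Either trials of the second kind eventually give the required loss, or $k$ reaches 1 after a loss of at least $\sum_{k=2}^n1/(2k)\ge(\ln n-1)/2$. □

## 6. Fixed coefficient vectors

The adversary of Theorem 5.2 moves the coefficient vector. For symmetric problems it does not need to.

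THEOREM 6.1. *Suppose that $K$ and $X$ are invariant under permutations and sign changes of the coordinates. Let $M_1=\max_{v\in K}\|v\|_1$ and $M_2=\max_{x\in X}\|x\|_2$. Then*

$$e^{-3/2}M_1M_2P+N\le\mathrm{opt}_0(P,N)\le\mathrm{opt}(P,N)\le8\pi M_1M_2P+4N.$$

PROOF. The upper bound is Theorem 3.3. For the lower bound, average a nonnegative vector of $K$ with 1-norm $M_1$ over all permutations, and then change signs. This shows that $K$ contains $[-M_1/n,M_1/n]^n$.

A random signed permutation of a longest instance has second moment matrix $(M_2^2/n)I$. For $n$ independent copies, the expected square of the determinant is therefore $n!\,(M_2^2/n)^n\ge(M_2^2/e)^n$. So there are $n$ instances whose set $Y$ of possible response vectors has $\mathrm{vol}(Y)^{1/n}\ge2M_1M_2/(n\sqrt e)$. Apply Lemma 2.2 and (2.1). □

For the 1-norm and $X=[-1,1]^n$, the optimal loss is thus $\Theta(\sqrt n\,P+N)$.

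For a general problem, put

$$\Gamma=\max_kk\gamma_k,\qquad\Lambda=\Big(\sum_{j\ge0}(2^j\gamma_{2^j})^{2/3}\Big)^{3/2}\le(1+\log n)^{3/2}\,\Gamma.$$

THEOREM 6.2. *For every norm and every $X$, we have $\tau\le C\Lambda$. Consequently,*

$$\Gamma P+N\le\mathrm{opt}_0(P,N)\le\mathrm{opt}(P,N)\le C\Lambda P+4N.$$

PROOF. The lower bound follows from the definition of $\gamma_k$ and (2.1). The upper bound follows from $\tau\le C\Lambda$ and Theorem 4.1.

For $j\in\mathbf Z$, put $b_j=\max_{i\ge0}2^{-|i-j|/4}2^i\gamma_{2^i}$. These numbers satisfy the hypotheses of Lemma 5.1, and $\sum_jb_j^{2/3}\le C\Lambda^{2/3}$. Scale $X$ so that $\sum_jb_j^{2/3}=1$. We must show that $\tau\le C$.

Let $h_j=2^jb_j^{-2/3}$, so that $2^{5/6}\le h_{j+1}/h_j\le2^{7/6}$. For $i\in\mathbf Z$, define $j(i)$ by $h_{j(i)}\le2^i<h_{j(i)+1}$. Each value of $j$ occurs at most twice, and

$$2^{j(i)-i}\le b_{j(i)}^{2/3},\qquad2^{(i-j(i))/2}\,b_{j(i)}\le2\,b_{j(i)}^{2/3}.\tag{6.1}$$

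Let $\Sigma\in\mathcal C(X)$ and $T=2^m$. On $[0,T]$, a Brownian motion with covariance $\Sigma$ has the Lévy-Ciesielski expansion

$$\beta(t)=\frac tT\,2^{m/2}G+\frac12\sum_{i\le m}2^{i/2}\sum_{|I|=2^i}\Delta_I(t)\,G_I.$$

Here $I$ runs over the dyadic subintervals, $\Delta_I$ is the tent function of height one on $I$, and $G$ and the $G_I$ are independent centered Gaussian vectors with covariance $\Sigma$. We count $G$ as belonging to scale $m$, so that scale $i$ has at most $2T2^{-i}$ vectors.

Require each vector at scale $i$ to satisfy the bound of Lemma 5.1 with $j=j(i)$. By the first inequality in (6.1), this event has probability at least

$$\exp\Big(-CT\sum_i2^{j(i)-i}\Big)\ge e^{-2CT}.$$

At any time, at most one tent of each scale is nonzero. On this event, the second inequality in (6.1) therefore gives $\sup_{t\le T}\|\beta(t)\|_*\le C$. Lemma 2.6 completes the proof. □

We next show that the factor $\log^{3/2}n$ between $\Gamma$ and $\mathrm{opt}_0$ really occurs. The construction uses trees that are easy to follow adaptively but nearly invisible from a fixed subspace of low dimension.

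Let $D\ge2$, let $\ell\ge D$ be an integer, and put $d=D\ell$. Divide the coordinates of $\mathbf R^d$ into $D$ blocks of size $\ell$. A *node* is a string of fewer than $D$ signs. A *tree* assigns to each node $\alpha$ of length $t-1$ a unit vector $y_\alpha$ supported on block $t$. For $s\in\{\pm1\}^D$, its *leaf vector* is

$$f_s=\sum_{t=1}^Ds_t\,y_{s_1\cdots s_{t-1}}.$$

LEMMA 6.3. *There is a tree such that every centered Gaussian vector $G$ with covariance $\Sigma\preceq I$ satisfies*

$$\mathbf E\max_s|G\cdot f_s|\le C\Big(D\sqrt{\mathrm{tr}\,\Sigma/d}+\sqrt{D\log d}\Big).$$

PROOF. Give each $y_\alpha$ independent random entries $\pm\ell^{-1/2}$ on its block. A *fragment* is the sum of some of the terms of one $f_s$. There are at most $4^D$ fragments. Fix a fragment $f$ and a matrix $0\preceq\Sigma\preceq I$, and let $g$ be a standard Gaussian vector. Then

$$\mathbf E\,e^{\ell f^T\Sigma f/4}=\mathbf E\,e^{\sqrt{\ell/2}\,f\cdot\Sigma^{1/2}g}\le\mathbf E\,e^{g^T\Sigma g/4}=\det(I-\Sigma/2)^{-1/2}\le e^{\mathrm{tr}\,\Sigma/2}.$$

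Call $f$ *heavy* for $\Sigma$ if $\ell f^T\Sigma f>2\,\mathrm{tr}\,\Sigma+12D$. This has probability at most $e^{-3D}$. Fragments that use disjoint sets of nodes are independent. So the probability that there are $d^3$ disjoint heavy fragments is at most $(4^De^{-3D})^{d^3}\le e^{-d^3}$.

The set $\{0\preceq\Sigma\preceq I\}$ has a $1/d$-net in operator norm with at most $(1+2d)^{d^2}<e^{d^3}$ elements. Fix a tree for which no element of the net has $d^3$ disjoint heavy fragments.

Given $\Sigma$, take a maximal disjoint family of fragments that are heavy for the nearest element of the net. Let $E$ be the set of their nodes, so that $|E|\le Dd^3$. Write $f_s=f_s'+f_s''$, where $f_s'$ contains the terms whose nodes are in $E$.

By maximality, $f_s''$ is not heavy for that element of the net. Hence $G\cdot f_s''$ has variance at most $(2\,\mathrm{tr}\,\Sigma+12D+3)/\ell$, and there are at most $2^D$ such vectors. The vector $f_s'$ is determined by the longest prefix of $s$ in $E$ and the sign that follows it. So it takes at most $2|E|+1$ values, each giving variance at most $D$.

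The expected maximum absolute value of $k$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln(2k)}$. Apply this to both parts and use $\ell\ge D$. □

THEOREM 6.4. *For every sufficiently large $n$, there is a problem of dimension at most $n$ with*

$$\mathrm{opt}_0(1,0)\ge\Gamma\,(\log n)^{3/2}/C.$$

*In particular, Theorem 6.2 fails if $\Lambda$ is replaced by $\big(\sum_j(2^j\gamma_{2^j})^a\big)^{1/a}$ for any $a>2/3$.*

PROOF. Let $J$ be the largest power of two with $4^J\le n$. Put $D=J^4$ and $d_j=2^jD^2$. For $1\le j\le J$, take a tree of depth $D$ in $\mathbf R^{d_j}$ from Lemma 6.3.

Our problem is a product of components. For $1\le i,j\le J$, component $(j,i)$ has dimension $d_j$, and its coefficient set is $2^{-i}$ times the symmetric convex hull of the leaf vectors of tree $j$. One more component, numbered 0, has dimension $DJ$, and its coefficient set is the Euclidean unit ball. Let $K$ be the product of these sets, and let $X$ be the product of the Euclidean unit balls. The total dimension is at most $4^J$ for large $J$. Passing to the span of $K$, and projecting the instances onto it, makes $K$ the unit ball of a norm without changing the learning problem.

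We first bound the loss from below. Let $H$ be a $J\times J$ Hadamard matrix. The adversary plays $D$ rounds of $J$ trials. It keeps a node $\alpha_{ji}$ of tree $j$ for each component $(j,i)$, initially the empty string. In round $t$, instance number $h$ equals $H_{hj}\,y_{\alpha_{ji}}$ in component $(j,i)$. In component 0 it equals $H_{hj}/\sqrt J$ at the coordinates $(t,j)$, and 0 elsewhere.

The adversary can give the responses $Ha$ for any $a\in[-1,1]^J$. To do so, it writes

$$a_j=\sum_{i=1}^J2^{-i}s_{ji}+r_j,\qquad s_{ji}=\pm1,\quad|r_j|\le2^{-J},$$

appends $s_{ji}$ to $\alpha_{ji}$, and sets coordinate $(t,j)$ of component 0 to $\sqrt J\,r_j$. After $D$ rounds, component 0 has Euclidean length at most $\sqrt D\,J2^{-J}\le1$. Together with the scaled leaf vectors, it forms a vector of $K$. That vector is consistent with all the responses, since different blocks are orthogonal.

The set $H[-1,1]^J$ has volume $(2\sqrt J)^J$. By Lemma 2.2, the adversary can force a loss of $J^{3/2}/3$ in each round. So $\mathrm{opt}_0(1,0)\ge DJ^{3/2}/3$. Since $J>\frac14\log n$, it remains to prove that $\Gamma\le CD$.

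Suppose that the response vectors on some $k$ instances include $[-\gamma,\gamma]^k$. For a component $c$, let $K_c$ be its coefficient set, $n_c$ its dimension, and $A_c$ the $k\times n_c$ matrix formed by that component of the instances. Put

$$\theta_0=1,\qquad\theta_{(j,i)}=2^{-i/2}\max\big\{(k/d_j)^{1/4},J^{-1/2}\big\},\qquad V=I+\sum_c\theta_c^2A_cA_c^T.$$

Let $g$ be a standard Gaussian vector in $\mathbf R^k$. Then $G_c=\theta_cA_c^TV^{-1/2}g$ has covariance at most $I$, with trace at most $\min(k,n_c)$. Maximizing the linear form $V^{-1/2}g$ over the response vectors gives

$$\gamma\,\mathbf E\|V^{-1/2}g\|_1\le\sum_c\theta_c^{-1}\,\mathbf E\max_{v\in K_c}G_c\cdot v.\tag{6.2}$$

By Lemma 6.3, after summing over $i$, the right side is at most

$$\sqrt{DJ}+C\sum_{j=1}^J\Big(D\min\{k/d_j,\,d_j/k\}^{1/4}+\sqrt{JD\log d_j}\Big)\le C\big(D+J^2\sqrt D\big)\le CD.$$

By the inequality of arithmetic and geometric means and Hadamard's inequality, the left side of (6.2) is

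$$\gamma\sqrt{2/\pi}\sum_{l=1}^k\sqrt{(V^{-1})_{ll}}\ \ge\ \gamma\sqrt{2/\pi}\;k\,(\det V)^{-1/(2k)}.$$

The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and $\mathrm{tr}(A_c^TA_c)\le k$. Hence

$$\ln\det V\le\sum_cn_c\ln(1+\theta_c^2k/n_c).$$

Use $\ln(1+y)\le y$ for component 0 and when $d_j\ge k$, and use $\ln(1+y)\le\sqrt y$ when $d_j<k$. This gives

$$\ln\det V\le k+k\sum_{d_j\ge k}\Big(\sqrt{k/d_j}+\frac1J\Big)+Ck\sum_{d_j<k}(d_j/k)^{1/4}\le Ck.$$

So (6.2) yields $k\gamma\le CD$, as required. □

## 7. Conclusion

For the absolute loss, one geometric quantity determines the difficulty of tracking a linear function. Knowing the amount of drift, the amount of noise, or the coming instances improves the worst case loss by at most a constant factor.

For fixed coefficient vectors, we have found the optimal loss to within a constant factor only for symmetric problems and for those with $\Lambda=O(\Gamma)$. Theorem 6.4 shows that $\Gamma$ itself cannot give the general answer. A geometric formula for $\mathrm{opt}_0$ that is accurate to within a constant factor remains to be found.

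The mask of Theorem 4.1 comes from an existence argument, and we have a polynomial time implementation only for the algorithm of Theorem 3.3. It would be useful to sample from a nearly optimal mask given oracles for $K$ and $X$. Finally, the constant on the noise in our analysis cannot go below 2. We do not know whether it can be brought arbitrarily close to 1 while the other term stays proportional to $\tau P$.
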